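\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\G{\mathcal{G}}
\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\sG{\mathsf{G}}
\def\sM{\mathsf{sENSR}}
\def\var{\mathsf{var}}
\def\mmse{\mathsf{mmse}}
\def\dd{\,\mathrm{d}}
\def\lo{\underline{\mathsf{e}}}
\def\up{\overline{\mathsf{e}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\mainmatter

\title{How Slowly Can the Utility of a Gaussian Privacy Filter Vanish?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Slowly Can the Utility of a Gaussian Privacy Filter Vanish?}
\institute{}
\maketitle

\begin{abstract}
Let $X$ (private) and $Y$ (non-private, real, of finite variance) be dependent. Let $g_\eps(X,Y)$ be the most information about $Y$ that an additive Gaussian filter can display while leaking at most $\eps$ nats about $X$. This quantity vanishes at $\eps=0$, and we determine how slowly it can do so. If $[-T,T]$ is the largest band on which the conditional characteristic function of $Y$ does not depend on $X$, then every limit point of $2g_\eps(X,Y)\log(1/\eps)/\var(Y)$ as $\eps\downarrow0$ lies between $\frac{2\pi}{\pi+4}T^2$ and $T^2$. The limit is $T^2$ when $Y$ has a density that is long-tailed on both sides. In general, every pair of lower and upper limits in this range occurs. The constant $\frac{2\pi}{\pi+4}$ solves an extremal problem: if two characteristic functions agree on $[-\Omega,\Omega]$, the largest possible squared Hellinger distance after adding standard Gaussian noise is $\exp(-\frac{2\pi}{\pi+4}\Omega^2+O(\log\Omega))$. For the additive slack of approximate differential privacy the exponent is $\pi^2/8$. We also treat the estimation-theoretic tradeoff when $Y$ has a finite fourth moment.
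\end{abstract}

\section{Introduction}

A user who releases a measurement in exchange for a service usually also reveals something about attributes that she would rather hide. Adding Gaussian noise to the measurement is a common remedy. It never hides the private attribute completely, so her utility must go to zero together with the leakage that she tolerates. The two need not vanish at comparable speeds, however. If the utility vanishes very slowly, then leakage that is negligible for every practical purpose is compatible with a useful release. This paper asks how slow the decay can be, and for which data.

Let $X$ be the private data and $Y$ the real-valued non-private data. The additive Gaussian privacy filter displays
$$Z_\gamma=\sqrt\gamma\,Y+N_\sG,$$
where $N_\sG\sim\N(0,1)$ is independent of $(X,Y)$. Its \emph{rate-privacy function}, introduced by Asoodeh et al.\ \cite{Extraction}, is
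$$g_\eps(X,Y):=\sup\{I(Y;Z_\gamma):\gamma\ge0,\ I(X;Z_\gamma)\le\eps\}.$$
Asoodeh, Alajaji and Linder \cite{AAL} showed that $g_0(X,Y)=0$ for dependent absolutely continuous pairs, whereas discrete filters can have positive utility under perfect privacy. They then expanded $g_\eps(X,Y)$ to second order in $\eps$. The leading term is $\eps\,\var(Y)/\var(\E[Y|X])$, so the expansion says nothing when $\E[Y|X]$ is constant, which is when the filter works best. An estimation-theoretic version of the tradeoff is studied in \cite{AAL,Efficiency}.

The question amounts to asking how quickly Gaussian noise can make two distinct distributions indistinguishable. For sub-Gaussian distributions, Chen and Niles-Weed \cite{ChenNW} proved that the relative entropy decays polynomially in the noise variance, at an order set by the first moment that differs. With heavier tails, two characteristic functions can coincide on a band $[-\Omega,\Omega]$, and the decay becomes exponential. Particular pairs of this kind, obtained by perturbing a polynomially decaying density at high frequencies, underlie minimax lower bounds in deconvolution \cite{Fan,BT}.

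For arbitrary pairs that coincide on a band, the sharpest tool we know of is the best band-limited $L^1$ approximation of the Gaussian, found by Carneiro, Littmann and Vaaler \cite{CLV}. It bounds the total variation distance after adding $N_\sG$ by a multiple of $e^{-\Omega^2/2}$. The squared Hellinger distance lies, up to constants, between the total variation distance and its square. This leaves its worst-case exponent undetermined between $1/2$ and $1$. For compactly supported mixing distributions, Jung and Gao \cite{JungGao} showed that the square gives essentially the right order, which might suggest the exponent $1$. We find that neither endpoint is correct.

\subsection{Contributions}

Put
$$\kappa:=\frac{2\pi}{\pi+4}=0.8798\ldots$$
We first solve the worst-case problem, up to powers of $\Omega$, for a family of divergences that includes total variation and a divergence equivalent to the squared Hellinger distance (Theorem~\ref{thm:extremal}). The Hellinger exponent is $\kappa$. For the hockey-stick divergence, at any fixed positive privacy parameter, the exponent is $\pi^2/8$ (Theorem~\ref{thm:delta}).

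We then consider dependent $(X,Y)$ with $\var(Y)<\infty$ and with independence bandwidth $T$, defined in \eqref{eq:T}. We prove that, as $\eps\downarrow0$,
$$\frac{\kappa T^2\var(Y)-o(1)}{2\log(1/\eps)}\le g_\eps(X,Y)\le\frac{T^2\var(Y)+o(1)}{2\log(1/\eps)}$$
(Theorem~\ref{thm:main}). The slowest possible decay is therefore of order $1/\log(1/\eps)$. It occurs exactly when some other additive noise achieves perfect privacy (Corollary~\ref{cor:perfect}). The upper bound is attained whenever $Y$ has a long-tailed density in the sense of \eqref{eq:long} (Theorem~\ref{thm:long}). In general, the two bounds are the only restrictions on the lower and upper limits, even for absolutely continuous pairs with all moments finite (Theorem~\ref{thm:all}). If $\E[Y^4]<\infty$, the same conclusions hold for the estimation noise-to-signal ratio (Theorem~\ref{thm:ensr}).

Our tools come from the classical theory of measures with a spectral gap \cite{Koosis}. They are Cauchy transforms, outer functions, and the construction of an entire function by discretizing the Riesz measure of a subharmonic function, as in Beurling--Malliavin theory. We apply them with a truncated Gaussian weight, whose truncation level is chosen separately for each output value. To our knowledge, the extremal problem has not been considered before for divergences other than total variation.

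\subsection{Preliminaries}

Logarithms are natural, $\phi$ is the standard normal density, and $\hat\nu(t)=\int e^{ity}\dd\nu(y)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\Omega$, $\gamma$ or the parameter $L$ introduced below.

Throughout, $X$ takes values in a standard Borel space, $\var(Y)<\infty$, and $X$ and $Y$ are not independent. Densities are assumed only where stated. Define the \emph{independence bandwidth} $T=T(X,Y)$ by
\begin{equation}\label{eq:T}
V(t):=\E\big|\E[e^{itY}|X]-\E[e^{itY}]\big|^2,\qquad T:=\inf\{t>0:V(t)>0\}.
\end{equation}
The function $V$ is even and continuous, and it vanishes identically only for independent pairs. Hence $T<\infty$. By continuity of characteristic functions, $\hat P_{Y|X=x}=\hat P_Y$ on $[-T,T]$ for $P_X$-almost every $x$.

We use two facts about the Gaussian channel \cite{GSV,GWSV}. The functions $I(Y;Z_\gamma)$ and $\mmse(Y|Z_\gamma)=\E[\var(Y|Z_\gamma)]$ are monotone and continuous in $\gamma\ge0$, and
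\begin{align}
I(Y;Z_\gamma)&=\tfrac{\gamma}{2}\var(Y)+o(\gamma)\qquad(\gamma\downarrow0),\label{eq:lowsnr}\\
\frac{\mathrm d}{\mathrm d\gamma}\mmse(Y|Z_\gamma)&=-\E[\var^2(Y|Z_\gamma)]\qquad(\gamma>0).\label{eq:dmmse}
\end{align}

\section{Worst-Case Leakage Under a Spectral Gap}

Let $\G_\Omega$ be the set of pairs $(P,Q)$ of probability measures on $\R$ with $\hat P=\hat Q$ on $[-\Omega,\Omega]$. Write $p=P*\phi$ and $q=Q*\phi$ for the output densities, and for $r\ge1$ put
$$D_r(P,Q):=\int\frac{|p-q|^r}{(p+q)^{r-1}}.$$
Thus $D_1$ is twice the total variation distance between the outputs, and $D_2$ lies between $\int(\sqrt p-\sqrt q)^2$ and twice that number.

For $L\ge0$ let $w(y):=\frac12(L^2-y^2)_+$. For $\im z>0$ define
\begin{align}
\Phi(z)&:=-i\Omega z+\frac1{\pi i}\int\frac{w(y)}{y-z}\dd y\nonumber\\
&\phantom{:}=-i\Omega z+\frac1{2\pi i}\Big[(L^2-z^2)\log\frac{z-L}{z+L}-2Lz\Big],\label{eq:Phi}
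\end{align}
with the principal logarithm. The function $\Phi(z)+i\Omega z$ is bounded and extends continuously to the real axis. With the Poisson kernel $\Pi_z(y)=\frac{\im z}{\pi|y-z|^2}$, we have
$$u(z):=\re\Phi(z)=\Omega\im z+\int w\,\Pi_z,$$
and $u=w$ on $\R$. On the imaginary axis,
\begin{equation}\label{eq:axis}
\Phi(iv)=u(iv)=\Omega v+\frac{(L^2+v^2)\theta-Lv}{\pi},\qquad\theta:=\arctan\frac Lv.
\end{equation}

Since $w(y)+y^2/2$ is convex, the second difference $w(y+\xi)+w(y-\xi)-2w(y)$ is at least $-\xi^2$. It is non-negative when $|y|\ge L$. Integrate it against $\Pi_{iv}$, which gives mass $2\theta/\pi$ to $[-L,L]$. As $u(\xi+iv)$ is even in $\xi$, we get $u(\xi+iv)\ge u(iv)-\theta\xi^2/\pi$. Hence
\begin{equation}\label{eq:line}
|\phi(\xi+iv)|\,e^{-u(\xi+iv)}\le e^{v^2/2-u(iv)}\,e^{-(1/2-\theta/\pi)\xi^2}.
\end{equation}

The exponents will come from the function
$$F(L,v):=r\Big(\frac{v^2}2-u(iv)\Big)+(r-1)\frac{L^2}2.$$
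Set
$$a:=\frac\pi{2r},\quad v_r:=\frac{\pi\Omega}{2(a+\cot a)},\quad L_r:=v_r\cot a,\quad \kappa_r:=\frac{\pi^2}{8a(a+\cot a)}.$$
By \eqref{eq:axis}, $\partial_LF=L(r-1-2r\theta/\pi)$. So $F(\cdot,v_r)$ is largest where $\theta=\pi/2-a$, that is, at $L=L_r$. Substituting,
\begin{equation}\label{eq:saddle}
\max_{L\ge0}F(L,v_r)=F(L_r,v_r)=\frac r\pi(a+\cot a)v_r^2-r\Omega v_r=-\kappa_r\Omega^2.
\end{equation}
Note that $v_r\le\Omega$ and $L_r\le\pi\Omega/2$. Also $\kappa_r\le\pi^2/8$, because $a\cot a\ge\cos a\ge1-a^2/2$, and $\kappa_r\to\pi^2/8$ as $r\to\infty$.

Our first lemma is a pointwise bound.

\begin{lemma}\label{lem:point}
Let $\Omega\ge2$, $0\le L\le\pi\Omega/2$ and $1\le v\le\Omega$. If $\nu$ is a finite signed measure with $\hat\nu=0$ on $[-\Omega,\Omega]$, then for all $x\in\R$,
$$|\nu*\phi(x)|\le\Omega^Ce^{v^2/2-u(iv)}\int\frac{e^{w(y-x)}}{1+(y-x)^2}\dd|\nu|(y),$$
where $C$ is an absolute constant.
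\end{lemma}

\begin{proof}
By translating $\nu$ we may take $x=0$. Lemma~\ref{lem:S} in Appendix~\ref{app:S} provides an entire function $S$ of exponential type at most $\Omega$, real on $\R$, such that
\begin{equation}\label{eq:S}
|S(y)|\le\frac{\Omega^Ce^{w(y)}}{1+y^2}\quad(y\in\R),\qquad
|S(z)|\ge\frac{\Omega^{-C}e^{u(z)}}{(1+|z|)^{10}}\quad(\im z\ge1/\Omega).
\end{equation}
Fix $z$ with $|\im z|=v$. The function $y\mapsto(S(z)-S(y))/(z-y)$ is entire of type at most $\Omega$ and is square integrable on $\R$. By the Paley--Wiener theorem it equals $\int_{-\Omega}^\Omega b(t)e^{ity}\dd t$ for some integrable $b$. Its integral against $\nu$ is therefore zero, which means that
$$\int\frac{\dd\nu(y)}{z-y}=\frac1{S(z)}\int\frac{S(y)}{z-y}\dd\nu(y).$$
Now write $\phi(y)=\frac1{2\pi i}\oint\frac{\phi(z)}{z-y}\dd z$ over the boundary of the strip $|\im z|<v$, and integrate against $\nu$. This gives
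$$\Big|\int\phi\dd\nu\Big|\le\frac1{\pi v}\int|S|\dd|\nu|\ \int_\R\frac{|\phi(\xi+iv)|}{|S(\xi+iv)|}\dd\xi.$$
We have $1/2-\theta/\pi\ge c/\Omega$. By \eqref{eq:line} and \eqref{eq:S}, the last integral is thus at most $\Omega^Ce^{v^2/2-u(iv)}$. The first bound in \eqref{eq:S} finishes the proof. \qed
\end{proof}

The next lemma constructs a measure that nearly attains this bound. Let $\chi(\zeta):=\exp(-\sqrt{1-i\zeta})$. This function is analytic near the closed upper half-plane and satisfies $|\chi(\zeta)|\le e^{-\sqrt{|\zeta|/2}}$ there.

\begin{lemma}\label{lem:h}
Fix $r\ge1$ and take $L=L_r$, $v=v_r$. For $\Omega\ge1$ let
$$h_\Omega(y):=c_\Omega\,\chi(y/\Omega)\,e^{-\Phi(y)},$$
where $c_\Omega>0$ is chosen so that $\int|h_\Omega|=1$. With constants depending only on $r$:
\begin{itemize}
\item[1.] The Fourier transform of $\re h_\Omega$ vanishes on $[-\Omega,\Omega]$.
\item[2.] $|h_\Omega(y)|\le C\Omega^{-1}e^{-\sqrt{|y|/(2\Omega)}}$.
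\item[3.] For large $\Omega$ and $|x|\le\Omega^{-2}$,
$$(\re h_\Omega)*\phi(x)\ge c\,\Omega^{-1}e^{v^2/2-u(iv)},\qquad|h_\Omega|*\phi(x)\le Ce^{-L^2/2}.$$
\end{itemize}
\end{lemma}

\begin{proof}
If $|t|\le\Omega$, then $|e^{itz-\Phi(z)}|\le1$ in the upper half-plane. Closing the contour there gives $\hat h_\Omega(t)=0$, which implies part 1. On $\R$ we have $|e^{-\Phi}|=e^{-w}\le1$, with equality for $|y|\ge\pi\Omega/2$. Hence $c/\Omega\le c_\Omega\le C/\Omega$, and part 2 follows.

For part 3, put $\Gamma(z)=z^2/2+\Phi(z)$ and move the integration to the line $z=\xi+iv$:
$$h_\Omega*\phi(x)=\frac{c_\Omega e^{-\Gamma(iv)}}{\sqrt{2\pi}}\int_\R e^{xz-x^2/2}\,\chi(z/\Omega)\,e^{\Gamma(iv)-\Gamma(z)}\dd\xi.$$
With $L$ held fixed, \eqref{eq:axis} gives $\frac{\mathrm d}{\mathrm dv}\Gamma(iv)=\Omega-v+\frac2\pi(v\theta-L)$. At $v=v_r$ this vanishes, and one more differentiation gives
$$\Gamma''(iv_r)=\beta:=\frac1r+\frac{\sin2a}\pi>0.$$
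Moreover $\Gamma(z)=\Omega^2\Gamma_1(z/\Omega)$, where neither $\Gamma_1$ nor $v/\Omega$ depends on $\Omega$. So for fixed $\xi$, the integrand tends to $\chi(iv/\Omega)e^{-\beta\xi^2/2}$ as $\Omega\to\infty$, uniformly in $|x|\le\Omega^{-2}$. By \eqref{eq:line} it is dominated by $Ce^{|\xi|-\xi^2/(2r)}$. The integral therefore converges, uniformly in $x$, to a positive real number. As $-\Gamma(iv)=v^2/2-u(iv)$, the first estimate follows.

For the second estimate, note that
$$\phi(y-x)e^{-w(y)}\le e^{-L^2/2}e^{|xy|-(y^2-L^2)_+/2}\le e^{-L^2/2}e^{|x|L+x^2/2}\le Ce^{-L^2/2},$$
and that $c_\Omega\int|\chi(y/\Omega)|\dd y\le C$. \qed
\end{proof}

\begin{theorem}\label{thm:extremal}
For every fixed $r\ge1$, as $\Omega\to\infty$,
$$\sup_{(P,Q)\in\G_\Omega}D_r(P,Q)=\exp\big(-\kappa_r\Omega^2+O(\log\Omega)\big).$$
In particular, the exponent is $\kappa_1=1/2$ for total variation and $\kappa_2=\kappa=\frac{2\pi}{\pi+4}$ for the squared Hellinger distance.
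\end{theorem}

\begin{proof}
Let $(P,Q)\in\G_\Omega$ and put
$$m(x):=\int\frac{\dd(P+Q)(y)}{1+(y-x)^2}.$$
Then $\int m=2\pi$ and $0<p+q\le m$. For each $x$, define $L=L(x)\ge0$ by
$$p(x)+q(x)=e^{-L^2/2}m(x).$$
If $L>\pi\Omega/2$, the integrand of $D_r$ at $x$ is at most
$$p(x)+q(x)\le e^{-\pi^2\Omega^2/8}m(x)\le e^{-\kappa_r\Omega^2}m(x).$$
Otherwise we apply Lemma~\ref{lem:point} to $P-Q$, with this $L$ and with $v=v_r$. Since $e^{w(y)}\le1+\sqrt{2\pi}\,e^{L^2/2}\phi(y)$, the integral in that lemma is at most $4m(x)$. By \eqref{eq:saddle},
$$\frac{|p(x)-q(x)|^r}{(p(x)+q(x))^{r-1}}\le\Omega^{Cr}e^{F(L,v_r)}m(x)\le\Omega^{Cr}e^{-\kappa_r\Omega^2}m(x).$$
Integration over $x$ proves the upper bound.

For the lower bound, let $P$ and $Q$ have densities $|h_\Omega|\pm\re h_\Omega$. By Lemma~\ref{lem:h}, $(P,Q)\in\G_\Omega$, and the interval $|x|\le\Omega^{-2}$ contributes at least $c\,\Omega^{-r-2}e^{F(L_r,v_r)}$ to $D_r(P,Q)$. \qed
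\end{proof}

The construction explains why $\kappa<1$. The two input densities share a deep valley on $[-L,L]$. At its center, the valley multiplies $p+q$ by roughly $e^{-w(0)}$. It multiplies $p-q$ only by $\exp(-\int w\,\Pi_{iv})$, and this average of $w$ can be less than $w(0)/2$. Outputs in the valley are rare, but they are informative enough to dominate the divergence.

The limit $r\to\infty$ also has an operational meaning. For $\alpha>0$, the hockey-stick divergence
$$\delta_\alpha(P,Q):=\int(p-e^\alpha q)_+$$
is the least $\delta$ such that $\int_Ap\le e^\alpha\int_Aq+\delta$ for all events $A$. This is the inequality that defines approximate differential privacy \cite{DR}.

\begin{theorem}\label{thm:delta}
For every fixed $\alpha>0$, as $\Omega\to\infty$,
$$\sup_{(P,Q)\in\G_\Omega}\delta_\alpha(P,Q)=\exp\Big(-\Big(\frac{\pi^2}8+o(1)\Big)\Omega^2\Big).$$
\end{theorem}

\begin{proof}
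Where $p>e^\alpha q$ we have $p-q>\tanh(\alpha/2)(p+q)$. Hence $\delta_\alpha\le\coth^r(\alpha/2)D_r$ for every $r$. The upper bound follows from Theorem~\ref{thm:extremal}, since $\kappa_r\to\pi^2/8$.

For the lower bound, take $b=e^{\alpha+3}$ and $L=\frac\pi2(\Omega+b)$. Define
$$\varrho(y):=\frac1\pi\re\int_0^\pi e^{\Phi(z)-\Phi(y)}\,\Pi_z(y)\dd\vartheta,\qquad z=e^{i\vartheta}.$$
Let $k(z)$ be $\cos tz$ or $\sin tz$ with $|t|\le\Omega$. Then $ke^{-\Phi}$ is bounded and analytic in the upper half-plane, so it is the Poisson integral of its boundary values. Therefore
$$\int k\varrho=\frac1\pi\re\int_0^\pi k(e^{i\vartheta})\dd\vartheta=k(0).$$
Let $M=\int\varrho_+$. Let $Q$ have density $\varrho_+/M$, and let $P$ consist of the density $\varrho_-/M$ and an atom of mass $1/M$ at $0$. The last identity shows that $(P,Q)\in\G_\Omega$.

For $|z|=1$, expanding \eqref{eq:Phi} gives $\Phi(z)=\frac12(L^2-z^2)+ibz+O(1/L)$. Thus $u(e^{i\vartheta})\le L^2/2+1-b\sin\vartheta$ for large $\Omega$, and
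$$M\le\int|\varrho|e^w\le\frac1\pi\int_0^\pi e^{u(e^{i\vartheta})}\dd\vartheta\le\frac eb\,e^{L^2/2}.$$
If $|x|\le1/L$, then $\sqrt{2\pi}\,\phi(y-x)\le e^{1+w(y)-L^2/2}$ for all $y$. For these $x$ we get $\sqrt{2\pi}Me^\alpha q(x)\le e^{\alpha+2}/b=e^{-1}$, while the atom gives $\sqrt{2\pi}Mp(x)\ge e^{-1/2}$. Hence $\delta_\alpha(P,Q)\ge c/(LM)\ge cL^{-1}e^{-L^2/2}$. \qed
\end{proof}

\section{Rate-Privacy Function in the Logarithmic Regime}

We return to a fixed pair $(X,Y)$ and study
$$\lo:=\liminf_{\eps\downarrow0}\frac{2g_\eps(X,Y)\log(1/\eps)}{\var(Y)},\qquad
\up:=\limsup_{\eps\downarrow0}\frac{2g_\eps(X,Y)\log(1/\eps)}{\var(Y)}.$$
Let $\mu$ be the law of $\sqrt\gamma\,Y$ and $\mu_x$ its conditional law given $X=x$. Put $p=\mu*\phi$, $p_x=\mu_x*\phi$, and
$$d(\gamma):=\operatorname*{ess\,sup}_x D_2(\mu_x,\mu).$$
For almost every $x$ we have $(\mu_x,\mu)\in\G_{T/\sqrt\gamma}$. If $T>0$, Theorem~\ref{thm:extremal} therefore gives
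\begin{equation}\label{eq:d}
d(\gamma)\le e^{-(\kappa T^2-o(1))/\gamma}\qquad(\gamma\downarrow0).
\end{equation}
The following proposition connects these quantities.

\begin{proposition}\label{prop:basic}
\begin{itemize}
\item[1.] For all $t$ and all $\gamma>0$, $I(X;Z_\gamma)\ge\frac12V(t)e^{-t^2/\gamma}$.
\item[2.] For $\gamma\le1$ and $R\ge1$, $I(X;Z_\gamma)\le3R\,d(\gamma)+Ce^{-R/4}$, where $C$ depends only on $\E[Y^2]$.
\item[3.] The numbers $\lo$ and $\up$ are the lower and upper limits of $\gamma\log\frac1{I(X;Z_\gamma)}$ as $\gamma\downarrow0$.
\end{itemize}
\end{proposition}

\begin{proof}
Pinsker's inequality gives $I(X;Z_\gamma)\ge\frac12\E\|p_X-p\|_1^2$. Part 1 follows by testing $p_X-p$ against $e^{itz/\sqrt\gamma}$, because
\begin{equation}\label{eq:test}
\E[e^{itZ_\gamma/\sqrt\gamma}|X]=e^{-t^2/(2\gamma)}\,\E[e^{itY}|X].
\end{equation}

For part 2, write $I(X;Z_\gamma)=\E\int p\,\psi(p_X/p)$ with $\psi(s)=s\log s-s+1$. We have $\psi(s)\le(s-1)^2$ on $[0,1]$, $\psi(s)\le(s-1)^2/2$ on $[1,3]$, and $\psi(s)\le s\log s$ on $[3,\infty)$. In all three cases,
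$$\psi(s)\le3\,\frac{(s-1)^2}{s+1}\max\{1,\log s\}.$$
Since $p_x\le1$, the set $\{p\ge e^{-R}\}$ contributes at most $3R\,d(\gamma)$. On its complement,
$$\E[p\,\psi(p_X/p)]\le p\log(1/p)\le4p^{3/4}\le4e^{-R/4}\sqrt p.$$
Finally, $(\int\sqrt p)^2\le\pi\E[1+Z_\gamma^2]$ by the Cauchy--Schwarz inequality.

For part 3, let $\Lambda(\gamma)=I(X;Z_\gamma)$ and $\gamma_\eps=\sup\{\gamma\ge0:\Lambda(\gamma)\le\eps\}$. The function $\Lambda$ is non-decreasing, and it is positive for $\gamma>0$ by part 1. So $\gamma_\eps\to0$, and \eqref{eq:lowsnr} gives $g_\eps(X,Y)=\frac12\gamma_\eps\var(Y)(1+o(1))$. Fix $\lambda>0$ and link the two variables by $\eps=e^{-\lambda/\gamma}$. If $\gamma\log(1/\Lambda(\gamma))\ge\lambda$, then $\gamma_\eps\ge\gamma$, so $\gamma_\eps\log(1/\eps)\ge\lambda$. Otherwise $\gamma_\eps\le\gamma$, so $\gamma_\eps\log(1/\eps)\le\lambda$. As $\lambda$ is arbitrary, $\gamma_\eps\log(1/\eps)$ and $\gamma\log(1/\Lambda(\gamma))$ have the same lower and upper limits. \qed
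\end{proof}

\begin{theorem}\label{thm:main}
For every dependent pair $(X,Y)$ with $\var(Y)<\infty$,
$$\frac{2\pi}{\pi+4}\,T^2\le\lo\le\up\le T^2.$$
\end{theorem}

\begin{proof}
There are $t$ arbitrarily close to $T$ with $V(t)>0$. Parts 1 and 3 of Proposition~\ref{prop:basic} thus give $\up\le T^2$. The lower bound is trivial if $T=0$. If $T>0$, use \eqref{eq:d} in part 2 with $R=4T^2/\gamma$, and apply part 3. \qed
\end{proof}

Thus the Gaussian filter, although it has no utility under perfect privacy, detects whether perfect privacy is possible with a different noise.

\begin{corollary}\label{cor:perfect}
Let $(X,Y)$ be dependent with $\var(Y)<\infty$. If there is a random variable $W$, independent of $(X,Y)$, such that $Y+W$ is independent of $X$, then $g_\eps(X,Y)$ is of exact order $1/\log(1/\eps)$. Otherwise $g_\eps(X,Y)=o(1/\log(1/\eps))$.
\end{corollary}

\begin{proof}
The sum $Y+W$ is independent of $X$ if and only if $|\hat P_W|^2V$ vanishes identically. Since $\hat P_W\ne0$ near the origin, this forces $T>0$. Conversely, if $T>0$ we may take $\hat P_W(t)=(1-|t|/T)_+$. Now apply Theorem~\ref{thm:main}. \qed
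\end{proof}

Compactly supported characteristic functions were used to obtain perfect secrecy in \cite{VKT}. Note that $T>0$ requires heavy tails. If $\E[e^{c|Y|}]<\infty$ for some $c>0$, then almost all conditional characteristic functions are analytic, and so $T=0$.

We next identify the limit when the tails are regular. Call a density $f$ \emph{long-tailed} if for every $\delta>0$ there is $K_\delta<\infty$ such that
\begin{equation}\label{eq:long}
f(y')\le K_\delta\,e^{\delta|y-y'|}f(y)\qquad\text{for all }y,y'\in\R.
\end{equation}
This holds if $\log f$ is Lipschitz and its derivative tends to zero at $\pm\infty$, as for Student densities. The condition concerns only the marginal of $Y$.

\begin{theorem}\label{thm:long}
If $(X,Y)$ is dependent and $Y$ has finite variance and a long-tailed density, then
$$\lim_{\eps\downarrow0}g_\eps(X,Y)\log\frac1\eps=\frac{T^2\var(Y)}2.$$
\end{theorem}

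\begin{proof}
By Theorem~\ref{thm:main}, it is enough to show that $\lo\ge T^2$ when $T>0$. Lemma~\ref{lem:long} in Appendix~\ref{app:long} improves \eqref{eq:d} to $d(\gamma)\le e^{-(T^2-o(1))/\gamma}$. We conclude from Proposition~\ref{prop:basic}, again with $R=4T^2/\gamma$. \qed
\end{proof}

\begin{example}\label{ex}
Let $X$ be uniform on $[-1,1]$, let $\tau>0$, and give $Y$ the conditional density
$$f(y|x)=\frac8{3\pi}\cdot\frac{1+x\cos(\tau y+6\arctan y)}{(1+y^2)^3}.$$
The marginal of $Y$ is long-tailed with variance $1/3$. The coefficient of $x$ is proportional to the real part of
$$\frac{e^{i\tau y}}{(1-iy)^6}=\frac1{120}\int_0^\infty s^5e^{-s}e^{i(\tau+s)y}\dd s.$$
Hence $T=\tau$, and $g_\eps(X,Y)\sim\tau^2/(6\log(1/\eps))$.
\end{example}

The extremal pairs in Theorem~\ref{thm:extremal} change with the noise level, so they do not yet show that Theorem~\ref{thm:main} is sharp. To show this, we build a single distribution that has one valley for each integer noise variance.

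\begin{theorem}\label{thm:all}
Let $\frac{2\pi}{\pi+4}\le\lambda_1\le\lambda_2\le1$. There is an absolutely continuous pair $(X,Y)$, with $X$ uniform on $[-1,1]$ and all moments of $Y$ finite, such that $T=1$, $\lo=\lambda_1$ and $\up=\lambda_2$.
\end{theorem}

\begin{proof}
We use conditional densities of the form $f(y)+x\tilde f(y)$, where $f$ is a probability density, $|\tilde f|\le f$ and $\int\tilde f=0$. Let $\phi_s$ be the density of $\N(0,s)$ and put
$$\J_s(f,\tilde f):=\int\frac{(\tilde f*\phi_s)^2}{f*\phi_s}\le1.$$
Since $t^2/4\le\psi(1+t)\le t^2$ for $|t|\le1$, and $\E[X^2]=1/3$,
\begin{equation}\label{eq:IJ}
\tfrac1{12}\J_s(f,\tilde f)\le I(X;Z_{1/s})\le\tfrac13\J_s(f,\tilde f).
\end{equation}
For a complex function $k$ we abbreviate $\J_s(|k|,\re k)$ to $\J_s(k)$.

\smallskip
\emph{The blocks.} Let $k_0(y)$ be the positive multiple of $e^{iy}\chi(y)$ with $\int|k_0|=1$. The Laplace transform identity
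$$\chi(y)=\frac1{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-t-1/(4t)}e^{ity}\dd t$$
shows that the Fourier transform of $\re k_0$ vanishes exactly on $[-1,1]$. For $n\ge1$ and a label $\lambda(n)\in\{\lambda_1,\lambda_2\}$, use Lemma~\ref{lem:h} with $r=2$ to define
$$\Omega_n:=\sqrt{n\lambda(n)/\kappa},\qquad k_n(y):=\frac1{\sqrt n}\,h_{\Omega_n}\Big(\frac{y-n^5}{\sqrt n}\Big).$$
Then $n\le\Omega_n^2\le2n$, and the Fourier transform of $\re k_n$ vanishes for $|t|\le\sqrt{\lambda(n)/\kappa}$. Apply Theorem~\ref{thm:extremal} to the densities $|k_n|\pm\re k_n$, after dividing the variable by $\sqrt s$. For large $s$ we obtain
\begin{equation}\label{eq:uniform}
\J_s(k_n)\le s^Ce^{-\lambda(n)s}\qquad\text{uniformly in }n\ge1.
\end{equation}
Each $\log|k_n|$ is Lipschitz with derivative tending to zero at $\pm\infty$. So Theorem~\ref{thm:long}, Proposition~\ref{prop:basic} and \eqref{eq:IJ} also give
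\begin{equation}\label{eq:fixed}
\J_s(k_n)\le e^{-(1-o(1))s}\qquad\text{as }s\to\infty,\text{ for each fixed }n\ge0.
\end{equation}

\smallskip
\emph{The mixture.} Let $(b_n)_{n\ge0}$ be the probability vector proportional to $e^{-\sqrt n}$. We give the label $\lambda_1$ to a sequence $1=n_1<n_2<\cdots$, and the label $\lambda_2$ to all other $n\ge1$. Having chosen $n_1,\dots,n_j$, use \eqref{eq:fixed} to pick $s_j\ge j$ such that
$$\J_{s_j}(k_n)\le e^{-(1-1/j)s_j}\qquad\text{for }n\in\{0,n_1,\dots,n_j\}.$$
Then pick $n_{j+1}>n_j$ with $\sum_{n\ge n_{j+1}}b_n\le e^{-s_j}$. Set
$$f:=\sum_{n\ge0}b_n|k_n|,\qquad\tilde f:=\sum_{n\ge0}b_n\re k_n.$$
By part 2 of Lemma~\ref{lem:h}, each moment of $|k_n|$ grows at most polynomially in $n$. Hence $f$ has all moments.

\smallskip
\emph{Upper bounds on the leakage.} The Cauchy--Schwarz inequality gives $\J_s(f,\tilde f)\le\sum_nb_n\J_s(k_n)$. By \eqref{eq:uniform}, and by \eqref{eq:fixed} for $n=0$, this sum is at most $e^{-(\lambda_1-o(1))s}$. At $s=s_j$ it is at most
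$$e^{-(1-1/j)s_j}+s_j^Ce^{-\lambda_2s_j}+e^{-s_j}.$$
In view of \eqref{eq:IJ} and Proposition~\ref{prop:basic}, we get $\lo\ge\lambda_1$ and $\up\ge\lambda_2$.

\smallskip
\emph{Lower bounds on the leakage.} Take $s=n$ large, and let $A_n$ be the interval $|z-n^5|\le\sqrt n\,\Omega_n^{-2}$. If $|y-n^5|\le n^4/2$ and $m\ne n$, then $|y-m^5|\ge\max\{m,n\}^4/2$. Part 2 of Lemma~\ref{lem:h}, or the bound on $\chi$ when $m=0$, then gives $|k_m(y)|\le Ce^{-n^{3/2}/3}$. For all other $y$ and all $z\in A_n$ we have $\phi_n(z-y)\le e^{-n^{3/2}}$. So the blocks $m\ne n$ together contribute at most $Ce^{-n^{3/2}/3}$ in absolute value to $f*\phi_n$ and to $\tilde f*\phi_n$ on $A_n$.

Let $L$, $v$ and $u$ be those of $h_{\Omega_n}$. The numbers $L^2$, $v^2$ and $u(iv)$ are $O(n)$, and $b_n=e^{-o(n)}$. Part 3 of Lemma~\ref{lem:h} therefore gives, on $A_n$,
$$\tilde f*\phi_n\ge e^{v^2/2-u(iv)-o(n)},\qquad f*\phi_n\le Ce^{-L^2/2}.$$
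The interval $A_n$ has length at least $n^{-1/2}$. By \eqref{eq:saddle},
$$\J_n(f,\tilde f)\ge e^{-\kappa\Omega_n^2-o(n)}=e^{-(\lambda(n)+o(1))n}.$$
Taking $n=n_j$ shows that $\lo\le\lambda_1$. Taking all $n$, and using the monotonicity of $I(X;Z_\gamma)$ between consecutive integer values of $1/\gamma$, shows that $\up\le\lambda_2$.

\smallskip
\emph{The bandwidth.} By construction $T\ge1$. If $\lambda_1>\kappa$, only $k_0$ contributes to the Fourier transform of $\tilde f$ just beyond $t=1$, so $T=1$. If $\lambda_1=\kappa$, Theorem~\ref{thm:main} gives $\kappa T^2\le\lo=\kappa$, and again $T=1$. \qed
\end{proof}

Rescaling $Y$ gives the corresponding statement for every $T>0$.

\section{Estimation-Theoretic Counterpart}

In \cite{AAL,Efficiency}, privacy is also expressed by requiring $\mmse(\xi(X)|Z_\gamma)\ge(1-\eps)\var(\xi(X))$ for every function $\xi(X)$ of finite variance. This is equivalent to $\rho_m^2(X,Z_\gamma)\le\eps$, where
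$$\rho_m^2(X,Z)=\sup_\xi\frac{\var(\E[\xi(X)|Z])}{\var(\xi(X))}=\sup_\zeta\frac{\var(\E[\zeta(Z)|X])}{\var(\zeta(Z))}$$
is the squared maximal correlation \cite{Renyi}. The resulting tradeoff is the estimation noise-to-signal ratio
$$\sM_\eps(X,Y):=\inf\Big\{\frac{\mmse(Y|Z_\gamma)}{\var(Y)}:\gamma\ge0,\ \rho_m^2(X,Z_\gamma)\le\eps\Big\}.$$
The next theorem shows that it is governed by the same constants.

\begin{theorem}\label{thm:ensr}
Let $(X,Y)$ be dependent with $\E[Y^4]<\infty$, and put
$$G(\eps):=\frac{(1-\sM_\eps(X,Y))\log(1/\eps)}{\var(Y)}.$$
As $\eps\downarrow0$:
\begin{itemize}
\item[1.] $\frac{2\pi}{\pi+4}T^2\le\liminf G(\eps)\le\limsup G(\eps)\le T^2$.
\item[2.] If $Y$ has a long-tailed density, then $G(\eps)\to T^2$.
\item[3.] For the pair constructed in Theorem~\ref{thm:all}, the lower and upper limits of $G(\eps)$ are $\lambda_1$ and $\lambda_2$.
\end{itemize}
\end{theorem}

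\begin{proof}
For bounded $\xi$, Pinsker's inequality and \eqref{eq:lowsnr} give $\E[\xi(Y)|Z_\gamma]\to\E[\xi(Y)]$ in probability as $\gamma\downarrow0$. By truncation, the convergence holds in $L^s$ whenever $\xi(Y)\in L^s$ and $1\le s<\infty$. Applying this to $Y\in L^4$ and $Y^2\in L^2$, we find that $\var(Y|Z_\gamma)\to\var(Y)$ in $L^2$. Hence \eqref{eq:dmmse} gives
$$1-\frac{\mmse(Y|Z_\gamma)}{\var(Y)}=\gamma\,\var(Y)+o(\gamma).$$

Next we claim that, for all $t$,
\begin{equation}\label{eq:rho}
V(t)e^{-t^2/\gamma}\le\rho_m^2(X,Z_\gamma)\le2d(\gamma).
\end{equation}
The lower bound follows from \eqref{eq:test}, on taking for $\zeta$ the real and imaginary parts of $e^{itz/\sqrt\gamma}$ and adding the two inequalities. The upper bound is a version of the known estimate of contraction coefficients by the Hellinger diameter \cite{OP}. To check it, let $\zeta(Z_\gamma)$ have mean zero. Then
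$$\E\Big(\int\zeta\,(p_X-p)\Big)^2\le d(\gamma)\,\E\int\zeta^2(p_X+p)=2d(\gamma)\var(\zeta(Z_\gamma)).$$

The function $\Lambda(\gamma)=\rho_m^2(X,Z_\gamma)$ is non-decreasing by data processing, and it is positive for $\gamma>0$ by \eqref{eq:rho}. As in part 3 of Proposition~\ref{prop:basic}, $G(\eps)$ and $\gamma\log(1/\Lambda(\gamma))$ therefore have the same lower and upper limits. Parts 1 and 2 now follow from \eqref{eq:rho}, together with \eqref{eq:d} and Lemma~\ref{lem:long} when $T>0$.

In the setting of Theorem~\ref{thm:all}, Bayes' rule gives
$$\var(\E[\xi(X)|Z_{1/s}])=(\E[X\xi(X)])^2\J_s(f,\tilde f).$$
So $\rho_m^2(X,Z_{1/s})=\frac13\J_s(f,\tilde f)$, and part 3 follows from \eqref{eq:IJ}. \qed
\end{proof}

For the pair in Example~\ref{ex}, this gives $1-\sM_\eps(X,Y)\sim\tau^2/(3\log(1/\eps))$.

\section{Conclusion}

For dependent data with $\var(Y)<\infty$, the utility of the Gaussian privacy filter is $O(1/\log(1/\eps))$. This order is attained exactly when the independence bandwidth $T$ is positive. The coefficient is $T^2\var(Y)/2$ for long-tailed densities. Irregular tails can reduce it to any fraction of this value down to $2\pi/(\pi+4)$, and no further. With a finite fourth moment, the estimation-theoretic tradeoff behaves in the same way.

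These results rest on the worst-case divergence between Gaussian convolutions of two distributions whose characteristic functions agree on $[-\Omega,\Omega]$. Its exponent is $1/2$ for total variation, $2\pi/(\pi+4)$ for the squared Hellinger distance, and $\pi^2/8$ for the hockey-stick divergence with a fixed positive parameter. We have not determined the subexponential factors.

\appendix

\section{A Band-Limited Function with Prescribed Modulus}\label{app:S}

\begin{lemma}\label{lem:S}
For $\Omega\ge2$ and $0\le L\le\pi\Omega/2$, there is an entire function $S$ of exponential type at most $\Omega$, real on $\R$, that satisfies \eqref{eq:S} with an absolute constant $C$.
\end{lemma}

\begin{proof}
For real $t$, define the odd continuous function $\Theta(t):=-\frac1\pi\im\Phi(t)$. By \eqref{eq:Phi},
\begin{align*}
\pi\Theta(t)&=\Omega t+\frac1{2\pi}\Big[(t^2-L^2)\log\Big|\frac{t+L}{t-L}\Big|-2Lt\Big],\\
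\pi\Theta'(t)&=\Omega-\frac{2L}\pi+\frac t\pi\log\Big|\frac{t+L}{t-L}\Big|\qquad(t\ne\pm L).
\end{align*}
The assumption $L\le\pi\Omega/2$ makes $\Theta$ strictly increasing. The bracket is non-positive for $t\ge0$. This is clear for $t\le L$, and for $t>L$ it follows from $\log s\le\frac12(s-1/s)$, $s\ge1$. The bracket is also $L^2$ times a bounded function of $t/L$, or zero if $L=0$. Thus
\begin{equation}\label{eq:Theta}
\Omega t-C\Omega^2\le\pi\Theta(t)\le\Omega t\qquad(t\ge0).
\end{equation}

We first represent $u$ as a logarithmic potential. The function $H(z):=(\Phi(z)+i\Omega z-L^2/2)/z$ is bounded in the upper half-plane and is $O(1/|z|)$ at infinity. It therefore satisfies the Schwarz formula $H(z)=\frac1\pi\int\frac{\im H(t)}{t-z}\dd t$. Also $\pi\Theta(t)/t=\Omega-\im H(t)$. Integrating by parts, we get for $\im z>0$
\begin{align}
\int_0^\infty\log\Big(1-\frac{z^2}{t^2}\Big)\dd\Theta(t)&=-z\lim_{A\to\infty}\int_{-A}^A\frac{\Theta(t)}{t}\,\frac{\mathrm dt}{t-z}\nonumber\\
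&=-i\Omega z+zH(z)=\Phi(z)-\frac{L^2}2.\label{eq:potential}
\end{align}

Now we discretize. Define $t_j$ by $\Theta(t_j)=j$ for $j\ge1$, and put
$$S_0(z):=e^{L^2/2}\prod_{j\ge1}\Big(1-\frac{z^2}{t_j^2}\Big).$$
By \eqref{eq:Theta}, $t_j\ge\pi j/\Omega$. So $|S_0(z)|\le e^{L^2/2}\sinh(\Omega|z|)/(\Omega|z|)$, and $S_0$ has type at most $\Omega$. Let $\im z\ge1/\Omega$ and $\ell(t):=\log|1-z^2/t^2|$. We have $0\le\Theta(t)-\lfloor\Theta(t)\rfloor\le\min\{1,\Omega t\}$ for $t\ge0$. Taking real parts in \eqref{eq:potential} and integrating by parts gives
$$\big|\log|S_0(z)|-u(z)\big|\le\int_0^\infty\min\{1,\Omega t\}\,|\ell'(t)|\dd t.$$
For $t\ge2|z|$ we have $|\ell'(t)|\le8|z|^2/(3t^3)$, which contributes at most $1/3$. For $t\le2|z|$ we use
$$|\ell'(t)|\le\frac2t+\frac1{|t-z|}+\frac1{|t+z|}.$$
The first term contributes at most $2+2\log(2\Omega|z|)$. The other two together contribute at most $\int_{-2|z|}^{2|z|}\min\{\Omega,1/|t|\}\dd t$, which is the same number. Hence
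\begin{equation}\label{eq:disc}
\big|\log|S_0(z)|-u(z)\big|\le4\log(\Omega|z|)+8.
\end{equation}

Let $S(z):=S_0(z)/\prod_{j=1}^3(z^2-t_j^2)$. By \eqref{eq:Theta}, $t_3\le C\Omega$. For $j\le3$ and $\im z\ge1/\Omega$, the ratios $|z\pm t_j|/(1+|z|)$ thus lie between $\Omega^{-C}$ and $\Omega^C$. So \eqref{eq:disc} yields
$$\frac{\Omega^{-C}e^{u(z)}}{(1+|z|)^{10}}\le|S(z)|\le\frac{\Omega^Ce^{u(z)}}{(1+|z|)^2}\qquad(\im z\ge1/\Omega).$$

It remains to pass to the real axis. Each factor $|1-z^2/t_j^2|$ increases with $\im z\ge0$, so $|S(y)|\le|S(y+i/\Omega)|$. Since $w$ is $L$-Lipschitz and takes values in $[0,L^2]$,
$$u(y+i/\Omega)-w(y)\le1+\int\min\{L|s|,L^2\}\,\Pi_{i/\Omega}(s)\dd s\le C\log\Omega.$$
This proves the first bound in \eqref{eq:S}. \qed
\end{proof}

\section{Completion of the Proof of Theorem~\ref{thm:long}}\label{app:long}

\begin{lemma}\label{lem:long}
If $Y$ has a long-tailed density and $T>0$, then $d(\gamma)\le e^{-(T^2-o(1))/\gamma}$ as $\gamma\downarrow0$.
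\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$. Let $\Omega=T/\sqrt\gamma$ be large, and put $n=\lceil\Omega^2\rceil$ and $R=2en/(\eta\Omega)$. Then $10\Omega\le R\le C\Omega/\eta$. Define
$$B(y):=\Big(\frac{\sin(\eta\Omega y/(2n))}{\eta\Omega y/(2n)}\Big)^{2n}.$$
The function $\hat B/(2\pi)$ is a probability density supported in $[-\eta\Omega,\eta\Omega]$. We have $0\le B\le1$, $B\ge1/2$ on $[-1,1]$, and $B(y)\le(R/(e|y|))^{2n}$. In particular,
$$\int_{|y|>R}B\le2Re^{-2\Omega^2},\qquad\int B\le4R.$$
Consider the two kernels
$$K(y):=\frac{\sin((1-\eta)\Omega y)}{\pi y}\,B(y),\qquad J:=B*1_{[-2R-1,2R+1]}.$$
Their Fourier transforms are supported in $[-\Omega,\Omega]$. Hence $K*\mu_x=K*\mu$ and $J*\mu_x=J*\mu$ for almost every $x$.

Let $\varrho:=\phi-K*\phi$. We have $0\le\hat K\le1$, and $\hat K(t)=1$ for $|t|\le(1-2\eta)\Omega$. Fourier inversion gives
$$\|\varrho\|_\infty\le A:=e^{-(1-2\eta)^2\Omega^2/2}.$$
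Since $|K|\le\Omega B$,
$$\int_{|y|>2R}|\varrho|\le(1+\|K\|_1)\Pr(|N_\sG|>R)+\int_{|y|>R}|K|\le e^{-\Omega^2}.$$
Also $0\le J\le4R$, $J\ge1$ on $[-2R,2R]$, and $\int_{|y|>4R}J\le e^{-\Omega^2}$. It follows that
$$|p_x-p|=|\varrho*(\mu_x-\mu)|\le2A\,J*\mu+\big(|\varrho|1_{\{|y|>2R\}}\big)*(\mu_x+\mu)\le f_1+f_2,$$
where $f_1(z):=8AR\,\mu([z-4R,z+4R])$, and $f_2\ge0$ satisfies $\int f_2\le4e^{-\Omega^2}$. The main term $f_1$ involves only the marginal $\mu$.

By \eqref{eq:long}, the density of $\mu$ changes by a factor of at most $K_\delta e^{5\delta R/\sqrt\gamma}$ over a distance $5R$. Here $R/\sqrt\gamma=O(\Omega^2)$ and $\delta$ is arbitrary, so the factor may be taken to be $e^{o(\Omega^2)}$. As $p(z)\ge\phi(1)\mu([z-1,z+1])$, we obtain $f_1\le Ae^{o(\Omega^2)}p$, uniformly on $\R$. Considering separately the cases $f_1\ge f_2$ and $f_1<f_2$, we have
$$\frac{(p_x-p)^2}{p_x+p}\le\frac{4f_1^2}p+2f_2.$$
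Therefore $d(\gamma)\le e^{-((1-2\eta)^2-o(1))\Omega^2}+8e^{-\Omega^2}$. Since $\eta$ is arbitrary, the lemma follows. \qed
\end{proof}

\end{document}
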